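\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
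\newcommand{\eps}{\varepsilon}
\newcommand{\ups}{\upsilon}
\newcommand{\PM}{\Pi^{\mathrm{M}}}
\newcommand{\Ppur}{\Pi^{\mathrm{pur}}}
\newcommand{\dU}{d_{\mathrm{UDC}}}
\newcommand{\dM}{d_{\mathrm{MADC}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{NE}}}

\title{Single-Agent Exploration Suffices for\\ Model-Free Learning of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model-free learning of Nash equilibria in Markov games with $n$ agents, horizon $H$ and a general class of $Q$-functions. Known guarantees depend on the cost of exploring the joint policy space, measured for instance by the Multi-Agent Decoupling Coefficient (MADC). This cost can be exponential in $n$ even for a very small class. We show that it can be avoided whenever the class has covering dimension $D$ and contains the $Q$-functions of all Markov product policies. First, learning a Markov $\eps$-Nash equilibrium reduces to $\tO(n^2HD^2)$ single-agent problems and $\tO(n^2H^4D^5/\eps^2)$ further episodes. The reduction needs no Bellman completeness, exploration condition or policy class. Second, under completeness we obtain $\sqrt K$ Nash regret over $K$ episodes, with the MADC replaced by its value when all agents but one are frozen. Both results follow from a structural fact: however nonlinear the class is, the true $Q$-functions lie in an unknown affine space of dimension at most $D$. Finally, if realizability and completeness hold only for a restricted policy class, then exponentially many episodes can be necessary even though every single-agent problem is easy.
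\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A general-sum Markov game (MG) is hard to learn for two reasons. Its state space may be very large, and its joint action space grows exponentially with the number $n$ of agents. A common response to both is to model the $Q$-function of each agent, as a function of the state and the joint action, by a class with few parameters.

A small class makes estimation easy, but it need not make exploration easy. \citet{xiong} looked for a minimal condition that also controls exploration. They introduced the Multi-Agent Decoupling Coefficient (MADC) and the algorithm MAMEX. Its model-free version learns a Nash equilibrium (NE), coarse correlated equilibrium (CCE) or correlated equilibrium (CE) with regret
\begin{equation}\label{eq:mamex}
\tO\Big(nH\big(D+\log|\Ppur|\big)\sqrt K+n\,\dM\big(\sqrt K+H\big)\Big).
\end{equation}
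Here $D$ measures the size of the function class, $\Ppur$ is a policy class, and Bellman completeness is assumed.

The MADC ranges over arbitrary sequences of joint policies. It therefore measures how hard it is to explore everything that the agents can do together. For a nonlinear class with $D=O(n)$, it can leave \eqref{eq:mamex} vacuous for $2^n$ episodes (Example~\ref{ex:gap}). Yet the definition of an NE only involves deviations by one agent.

Model-based learners can exploit this, because each wrong prediction discredits some of the candidate models \citep{ffgr,hhk}. A model-free learner has no single true hypothesis to find. Every policy has its own $Q$-function, so the unknown object is a map from policies into the class, and there are far too many such maps to eliminate. This leads to our question.

\begin{center}
\emph{Can a model-free algorithm learn a Nash equilibrium whenever each agent can explore\\ efficiently on its own, with the other agents held fixed?}
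\end{center}

The answer depends on which policies the class represents. It is yes if the class represents all Markov product policies, and no for general restricted policy classes.

The positive answer rests on a rigidity property. If a class of covering dimension $D$ contains the $Q$-functions of all Markov product policies, then these functions lie in the span of $D+1$ members of the class. We call the part of the class near such a span a \emph{slice}. There are only $\exp(\tO(D^2))$ slices, and one of them is correct for all policies at once. Slices can therefore take the place of models. Within a slice, learning is a linear problem. Across slices, we use multiplicative weights, which costs only the logarithm of their number.

\vspace{5pt}
\noindent\textbf{Our Contributions.} Besides this structural result (Theorem~\ref{thm:linear}), we prove the following.

\begin{itemize}
\item Under realizability alone, learning a Markov NE reduces to polynomially many single-agent problems, and the reduction preserves the rate $\eps^{-2}$ (Theorem~\ref{thm:pac}). Its overhead does not depend on the numbers of states, actions or policies.
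\item Under completeness, we achieve regret $\tO\big(nHD^2\sqrt{\dU(D+\log|\Ppur|)K}\big)$ for NE, CCE and CE (Theorem~\ref{thm:regret}). The Unilateral Decoupling Coefficient $\dU$ is the MADC with all agents but one frozen. It is never larger than the MADC and can be exponentially smaller.
\item If realizability and completeness hold only on $\Ppur$, as assumed by \citet{xiong}, then finding an NE can take $2^{\Omega(n)}$ episodes although $D$, $\log|\Ppur|$ and $\dU$ are polynomial in $n$ (Theorem~\ref{thm:lower}).
\end{itemize}

These are statistical results. Like MAMEX, our algorithms are not computationally efficient.

\section{Related Work}

\paragraph{Markov Games}
For tabular games, \citet{lybj} learn all three kinds of equilibria with a sample size proportional to the number of joint actions. This dependence can be removed for CCE and CE \citep{vlearning,smb}. For NE, $2^{\Omega(n)}$ payoff queries are necessary even with one step and two actions per agent \citep{rubinstein}. Any efficient method for NE must therefore use a compact representation.

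\paragraph{MARL with Function Approximation}
\citet{wlbj} and \citet{czd} give each agent a critic over its own actions. This avoids the joint action space, but in general-sum games it yields only correlated notions of equilibrium. \citet{ni} learn NE in low-rank games with unknown features. Outside a factored special case, their bounds grow with the number of joint actions. The MADC has recently been extended to robust games \citep{gaw}.

The closest results in spirit are model-based. \citet{ffgr} bound a multi-agent decision-estimation coefficient by single-agent ones under a convexity condition. \citet{hhk} reduce mean-field games to single-agent exploration by eliminating models. Both pay for the logarithm of the size of a model class. We know of no published counterpart for a class of $Q$-functions.

\paragraph{All-Policy Realizability and Techniques}
With known linear features, realizability of all $Q$-functions suffices for single-agent online learning \citep{wgs,mhammedi}. The distinction in \citet{wgs} between states where the action matters and states where it does not is the starting point of Theorem~\ref{thm:linear}. The effect of changing a policy at one state was also studied by \citet{dadashi}.

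Our first algorithm combines backward policy search \citep{psdp} with weighted majority \citep{lw}. Our second treats the other agents as a context and rewards optimistic hypotheses, as in Feel-Good Thompson sampling \citep{fgts}. It uses confidence sets in the style of \citet{jlm}. It also needs an experts algorithm with a negative regret term. That idea goes back to \citet{corral}, and \citet{lwz} use a related correction in model-free RL.

\section{Models and Preliminaries}

\subsection{Notation}
We write $\Delta(X)$ for the distributions on a finite set $X$, and $\|f\|_\nu^2=\EE_{x\sim\nu}f(x)^2$. An $\eps$-net of a class $\cF$ is a subset of $\cF$ that approximates every member within $\eps$ in the norm $\|\cdot\|_\infty$. Given pairs $(x_j,y_j)$, the \emph{excess loss} of $f\in\cF$ is
\begin{equation}\label{eq:excess}
L(f)=\sum_j\big(f(x_j)-y_j\big)^2-\min_{f'\in\cF}\sum_j\big(f'(x_j)-y_j\big)^2 .
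\end{equation}
The notation $\tO$ hides polylogarithmic factors in the displayed parameters and in $1/\eps$ and $1/\delta$. It never hides the number of states or joint actions.

\subsection{Markov Games}
The game has $n$ agents and $H$ steps. The state sets $\cS_h$ are finite but arbitrarily large, and $\cS_1=\{s_1\}$. Agent $i$ has an action set $\cA_i$ of size at most $A$, and $\cA=\prod_i\cA_i$. A joint action $a_h$ in state $s_h$ produces random rewards $r_h^{(i)}\ge0$ and a next state $s_{h+1}\sim\PP_h(\cdot\mid s_h,a_h)$. Their law is unknown, and $\sum_hr_h^{(i)}\le1$. In each episode the learner controls all agents from $s_1$ and observes the trajectory and the rewards.

A Markov policy of agent $i$ assigns a distribution in $\Delta(\cA_i)$ to each step and state. Let $\PM$ be the set of products of such policies. For $\pi\in\PM$ and a function $f$ on $\cS_h\times\cA$, write $f(s,\pi)=\EE_{a\sim\pi_h(\cdot\mid s)}f(s,a)$. The Bellman operator of agent $i$ is
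\[
(\cT_h^{(i),\pi}f)(s,a)=\EE\big[r_h^{(i)}+f(s_{h+1},\pi)\mid s_h=s,\ a_h=a\big].
\]
The $Q$-functions are given by $Q_{H+1}^{(i),\pi}=0$ and $Q_h^{(i),\pi}=\cT_h^{(i),\pi}Q_{h+1}^{(i),\pi}$. We write $V_i(\pi)$ for the expected return of agent $i$ under any joint policy $\pi$. Freezing the other agents at Markov policies $\pi_{-i}$ leaves agent $i$ in an MDP with at most $A$ actions, which we call the \emph{induced MDP}.

\begin{definition}[Markov Nash Equilibrium]
A policy $\pi\in\PM$ is a Markov $\eps$-NE if $V_i(\xi,\pi_{-i})\le V_i(\pi)+\eps$ for every agent $i$ and every policy $\xi$ of that agent, history-dependent or not.
\end{definition}

For regret we use the framework of \citet{xiong}. Each agent has a finite set $\Ppur_i$ of Markov policies, called pure policies, and $\Ppur=\prod_i\Ppur_i\subseteq\PM$. Under a \emph{mixed product policy} $\pi$, the agents draw pure policies $\ups_i\sim\pi_i\in\Delta(\Ppur_i)$ independently at the start of the episode.

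\begin{definition}[Nash Regret]
Let $\Gap_i(\pi)=\max_{\xi\in\Ppur_i}V_i(\xi,\pi_{-i})-V_i(\pi)$. If the learner deploys the mixed product policies $\pi^1,\dots,\pi^K$, then $\Reg(K)=\sum_{k=1}^K\sum_{i=1}^n\Gap_i(\pi^k)$.
\end{definition}

Under a product policy, an agent's own draw says nothing about the other draws. Hence the CCE-regret and CE-regret of \citet{xiong} equal the Nash regret for such policies.

\subsection{Function Approximation}
The learner knows closed classes $\cF_h^{(i)}$ of functions $\cS_h\times\cA\to[0,1]$. We put $\cF^{(i)}=\prod_{h\le H}\cF_h^{(i)}$ and $\cF^{(i)}_{H+1}=\{0\}$.

\begin{assumption}[Covering Dimension]\label{as:dim}
There is a known integer $D\ge1$ such that, for all $\eps\in(0,1]$, each $\cF_h^{(i)}$ has an $\eps$-net of size at most $(2/\eps)^D$.
\end{assumption}

A finite class has $D=O(\log|\cF_h^{(i)}|)$. A class that is $\lambda$-Lipschitz in $p$ parameters from $[-1,1]$, such as a neural network, has $D=O(p\log(2+\lambda))$.

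\begin{assumption}[Realizability]\label{as:real}
$Q_h^{(i),\pi}\in\cF_h^{(i)}$ for all $i$, $h$ and $\pi\in\PM$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:comp}
$\cT_h^{(i),\pi}\cF_{h+1}^{(i)}\subseteq\cF_h^{(i)}$ for all $i$, $h$ and $\pi\in\PM$.
\end{assumption}

Completeness implies realizability. \citet{xiong} impose both conditions, but only for $\pi\in\Ppur$.

\vspace{5pt}
\noindent\textbf{Unilateral Decoupling Coefficient.} For $f\in\cF^{(i)}$ and $\ups,\ups'\in\Ppur$, let
\[
\ell_i(f,\ups;\ups')=\sum_{h=1}^H\EE_{\ups'}\Big[\big(f_h-\cT_h^{(i),\ups}f_{h+1}\big)(s_h,a_h)^2\Big].
\]
This is the squared Bellman error of $f$ for evaluating $\ups$, on trajectories of $\ups'$.

\begin{definition}[Unilateral Decoupling Coefficient]\label{def:udc}
Given $K$, let $\dU$ be the least $d\ge1$ such that
\begin{equation}\label{eq:udc}
\sum_{k=1}^K\big(f_1^k(s_1,\ups^k)-V_i(\ups^k)\big)\le\frac1\mu\sum_{k=1}^K\sum_{j<k}\ell_i(f^k,\ups^k;\ups^j)+\mu d+6dH
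\end{equation}
for all $i$, all $\mu>0$, all $f^1,\dots,f^K\in\cF^{(i)}$, and all $\ups^1,\dots,\ups^K\in\Ppur$ with $\ups^1_{-i}=\dots=\ups^K_{-i}$.
\end{definition}

Without the last restriction, this is the definition of $\dM$. Thus $\dU\le\dM$.

\section{Algorithms and Results}

\subsection{Hidden Linear Structure}

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{as:dim} holds, and fix $i$ and $h$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:real}, the set $\cQ_h^{(i)}=\{Q_h^{(i),\pi}:\pi\in\PM\}$ has affine dimension at most $D$.
\item[(b)] Under Assumption~\ref{as:comp}, so does $\{\cT_h^{(i),\pi}f:\pi\in\PM\}$, for each $f\in\cF_{h+1}^{(i)}$.
\end{itemize}
\end{theorem}
\begin{proof}See \S\ref{sec:pf-linear}.\end{proof}

\begin{remark}
Part (a) needs randomized policies. Consider one agent, and number the levels backward from the last step. Level $l$ has the states $j2^{-l}$ for $0\le j\le2^l$. At level $0$, the reward equals the state. At higher levels, a state with even $j$ keeps its position, and a state with odd $j$ moves to the neighbor that the agent chooses. By induction, the level-$l$ value functions of deterministic policies are the $2^l$ nonconstant increasing $\{0,1\}$-valued functions. They form a class with $D=l$ and affine dimension $2^l-1$.
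\end{remark}

Fix a tolerance $\kappa\in(0,1]$. Let $\cG_h^{(i)}$ be the set of $(D+1)$-tuples from a smallest $\frac{\kappa}{D+1}$-net of $\cF_h^{(i)}$. The \emph{slice} of a tuple $g$ is
\[
\cF_g=\big\{f\in\cF_h^{(i)}:\ \|f-u\|_\infty\le\kappa\text{ for some }u\in\mathrm{span}(g)\big\}.
\]
By Assumption~\ref{as:dim},
\begin{equation}\label{eq:count}
\log|\cG_h^{(i)}|\le\Gamma_\kappa:=D(D+1)\log\big(2(D+1)/\kappa\big).
\end{equation}

\begin{corollary}[True Slice]\label{cor:slice}
Under Assumptions~\ref{as:dim} and~\ref{as:real}, some $g^*\in\cG_h^{(i)}$ satisfies $\cQ_h^{(i)}\subseteq\cF_{g^*}$.
\end{corollary}
\begin{proof}
The compact set $\cQ_h^{(i)}$ spans at most $D+1$ dimensions. By Lemma~\ref{lem:spanner}, it has $D+1$ members that generate all others with coefficients in $[-1,1]$. Round these members to the net.
\end{proof}

\subsection{Algorithms}

\noindent\textbf{Reduction to Best Responses.} A \emph{best-response learner} $\mathsf{BR}$ receives an agent $i$ and Markov policies $\pi_{-i}$. It uses at most $N_{\mathsf{BR}}(\eps,\delta)$ episodes. With probability at least $1-\delta$, it returns an $\eps$-optimal policy of the induced MDP, which need not be Markov.

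Algorithm~\ref{alg:vote} builds a candidate equilibrium by backward induction and asks $\mathsf{BR}$ to attack it. It keeps a list $\cR_{i,h}$ of roll-in policies for each agent and step. To draw a \emph{sample} for $(i,h)$ from a roll-in $\nu$, it follows $\nu$ through step $h$, continues with the current $\pi$, and records $x=(s_h,a_h)$ and $y=\sum_{t\ge h}r_t^{(i)}$. We also write $\nu$ for the law of $x$. The parameters $\alpha,\kappa,N$ are set in \S\ref{sec:pf-pac}.

\begin{algorithm}[ht]
\caption{Slice-Vote}\label{alg:vote}
\begin{algorithmic}[1]
\STATE For all $i,h$, give weight $1$ to each $g\in\cG_h^{(i)}$ and let $\cR_{i,h}$ be empty.
\REPEAT
\FOR{$h=H,\dots,1$}
\STATE For each $i$, draw $N$ fresh samples from every roll-in in $\cR_{i,h}$. For each $g\in\cG_h^{(i)}$, let $\hat f_g$ be a least-squares fit to these samples within $\cF_g$.
\STATE For each $i$, let $\hat Q_h^{(i)}$ be a pointwise weighted median of $\{\hat f_g:g\in\cG_h^{(i)}\}$.
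\STATE For each $s$, let $\pi_h(\cdot\mid s)$ be an NE of the one-step game with payoffs $\hat Q_h^{(i)}(s,\cdot)$.
\ENDFOR
\STATE For each $i$, obtain $\xi_i$ from $\mathsf{BR}(i,\pi_{-i})$ with accuracy $\eps/2$.
\FOR{each pair $(i,h)$}
\STATE Let $\nu_{i,h}$ follow $(\xi_i,\pi_{-i})$, except that at step $h$ agent $i$ uses $\pi_i$ with probability $1/2$.
\STATE Draw $N$ fresh samples from $\nu_{i,h}$. \emph{Reject} $g$ if, on these samples, $\hat f_g$ has excess loss above $3N\alpha^2$ relative to $\cF_h^{(i)}$.
\STATE If the rejected tuples hold more than $1/4$ of the weight, \emph{update} $(i,h)$: halve their weights and append $\nu_{i,h}$ to $\cR_{i,h}$.
\ENDFOR
\UNTIL{no pair is updated}
\STATE Return $\pi$.
\end{algorithmic}
\end{algorithm}

\vspace{5pt}
\noindent\textbf{Exploring at Equilibrium.} While one agent searches for a best response, the joint policy can be far from equilibrium. For low regret, the agents must instead respond to each other's exploration. In Algorithm~\ref{alg:hedge}, each agent privately draws one slice per step and is optimistic within these slices.

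Let $\cG^{(i)}=\prod_h\cG_h^{(i)}$, and let $\cF_g=\prod_h\cF_{g_h}$ for $g\in\cG^{(i)}$. For $\ups\in\Ppur$, the confidence set $\cC_i^k(\ups)$ consists of those $f\in\cF^{(i)}$ for which every $f_h$ has excess loss at most $\beta$, relative to $\cF_h^{(i)}$, on the pairs
\begin{equation}\label{eq:data}
x_j=(s_h^j,a_h^j),\qquad y_j=r_h^{(i),j}+f_{h+1}(s_{h+1}^j,\ups)\qquad(j<k)
\end{equation}
from earlier episodes. The optimistic payoff under $g$ is
\begin{equation}\label{eq:vbar}
\overline V_{i,g}^k(\ups)=\max\big\{f_1(s_1,\ups):f\in\cF_g\cap\cC_i^k(\ups)\big\},
\end{equation}
where $\max\emptyset=0$. It extends to mixed product policies by taking expectations. The parameters $\beta,\kappa,\eta$ are set in \S\ref{sec:pf-regret}.

\begin{algorithm}[ht]
\caption{Slice-Hedge}\label{alg:hedge}
\begin{algorithmic}[1]
\STATE Let $w_i^0=w_i^1$ be uniform on $\cG^{(i)}$ for each $i$.
\FOR{$k=1,\dots,K$}
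\STATE Find $\sigma_{i,g}^k\in\Delta(\Ppur_i)$ for all $i,g$ such that each $\sigma_{i,g}^k$ maximizes $\overline V_{i,g}^k(\cdot,\pi_{-i}^k)$, where $\pi_i^k=\sum_gw_i^k(g)\sigma_{i,g}^k$.
\STATE Deploy $\pi^k=\prod_i\pi_i^k$ for one episode.
\STATE Put $z_i^k(g)=\overline V_{i,g}^k(\sigma_{i,g}^k,\pi_{-i}^k)$ and
\[
w_i^{k+1}(g)\ \propto\ \min\Big\{w_i^k(g),\ \max_{j<k}w_i^j(g)\Big\}\,e^{\eta z_i^k(g)}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 asks for an NE of a finite game whose players are the pairs $(i,g)$, so a solution exists. The minimum in line 5 has the following purpose. By Theorem~\ref{thm:linear}(b), every slice, true or false, has small cumulative Bellman error. The weighted error can therefore be large only if the weight keeps moving to new slices. The minimum creates a negative regret term that pays for this movement.

\subsection{Theoretical Results}

\begin{theorem}[Nash Equilibria Reduce to Best Responses]\label{thm:pac}
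Suppose Assumptions~\ref{as:dim} and~\ref{as:real} hold, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:vote} returns a Markov $\eps$-NE after at most
\[
\tO\big(n^2HD^2\big)\cdot N_{\mathsf{BR}}(\eps/2,\delta')+\tO\big(n^2H^4D^5/\eps^2\big)
\]
episodes, where $\delta'=\delta/\tO(n^2H^2D^2)$.
\end{theorem}
\begin{proof}See \S\ref{sec:pf-pac}.\end{proof}

Neither ingredient of the bound can be dropped. For $n=1$, an NE is a best response. For one-step games with binary actions and arbitrary payoffs, best responses are easy and $D=O(2^n)$, so the lower bound of \citet{rubinstein} forces a positive power of $D$.

\begin{theorem}[Regret]\label{thm:regret}
Suppose Assumptions~\ref{as:dim} and~\ref{as:comp} hold, $\Ppur\subseteq\PM$ is any finite product class, and $d\ge\dU$ is known. With probability at least $1-\delta$, Algorithm~\ref{alg:hedge} satisfies
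\[
\Reg(K)\le\tO\Big(nHD^2\sqrt{d\,\big(D+\log|\Ppur|\big)K}\Big).
\]
\end{theorem}
\begin{proof}See \S\ref{sec:pf-regret}.\end{proof}

Compared with \eqref{eq:mamex}, the MADC has disappeared at the price of a higher power of $D$. For a linear class the MADC is already small, and \eqref{eq:mamex} can be the better bound. The exponential gain occurs for nonlinear classes.

Theorem~\ref{thm:regret} assumes completeness for policies that are neither played nor used as deviations. The next result shows that this extra assumption cannot simply be removed.

\begin{theorem}[Restricted Policy Classes]\label{thm:lower}
There is a constant $c>0$ with the following property. For every sufficiently large even $n$, there is a family of MGs with $H=2$ and $A=O(n^{3/2})$, with common known rewards and common classes $\cF$ and $\Ppur$, such that:
\begin{itemize}
\item[(a)] Assumption~\ref{as:dim} holds with $D=O(n\log n)$, and realizability and completeness hold for all $\pi\in\Ppur$.
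\item[(b)] $|\Ppur_i|=A$ for all $i$, and $\dU\le2A(1+\log K)$.
\item[(c)] Suppose a learner runs $K\le2^{cn}$ episodes and proposes $K$ mixed product policies. In some game of the family, with probability at least $1/2$, each proposal has $\max_i\Gap_i\ge cn^{-3}$. In particular, $\Reg(K)\ge cn^{-3}K$ with this probability.
\end{itemize}
\end{theorem}
\begin{proof}See \S\ref{sec:pf-lower}.\end{proof}

\section{Relationships with Tractable RL Problems}

\subsection{Single-Agent Conditions}
For frozen $\pi_{-i}$, let $\bar\cF^{(i)}$ be obtained from $\cF^{(i)}$ by averaging over $a_{-i}\sim\pi_{-i}$. This class still satisfies Assumption~\ref{as:dim}. Under Assumption~\ref{as:real}, it contains the optimal $Q$-function of the induced MDP, because that MDP has a Markov optimal policy. Under Assumption~\ref{as:comp}, it is closed under the Bellman optimality operator, because a greedy policy is Markov. Known single-agent algorithms can therefore serve as $\mathsf{BR}$. We use two of them.

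First, suppose the transition matrices of an MDP have rank at most $d$, and a class of $M$ functions contains one within $\vartheta$ of the optimal $Q$-function. The robust version of OLIVE finds an $(\eps+O(H\sqrt d\,\vartheta))$-optimal policy in $\tO(d^2H^3A\log M/\eps^2)$ episodes \citep{olive}. We apply it to a net of $\bar\cF^{(i)}$. Second, for a complete class of Bellman eluder dimension $d$ at scale $\eps/H$, GOLF needs $\tO(H^2dD/\eps^2)$ episodes \citep{jlm}. Theorem~\ref{thm:pac} then gives the following.

\begin{corollary}\label{cor:single}
Under Assumptions~\ref{as:dim} and~\ref{as:real}, a Markov $\eps$-NE can be learned from
\begin{itemize}
\item[(a)] $\tO\big(n^2H^4D^3(D^2+d^2A)/\eps^2\big)$ episodes, if the transition matrices of every induced MDP have rank at most $d$;
\item[(b)] $\tO\big(n^2H^3D^3(HD^2+d)/\eps^2\big)$ episodes, if Assumption~\ref{as:comp} holds and $\bar\cF^{(i)}$ has Bellman eluder dimension at most $d$, at scale $\eps/(2H)$, in every induced MDP.
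\end{itemize}
\end{corollary}

For regret, a convenient condition is the coverability of \citet{xfbjk}, applied to one agent at a time:
\[
C=\max_{i,\,h,\,\ups_{-i}}\ \sum_{s,a}\ \max_{\ups_i}\ \PP^{\ups}(s_h=s,\ a_h=a),\qquad\ups\in\Ppur .
\]

\begin{proposition}\label{prop:cov}
We have $\dU\le HC(1+\log K)$ and $C\le\max_i|\Ppur_i|$. If the transition matrices of every induced MDP have rank at most $d$, then $C\le dA$.
\end{proposition}
\begin{proof}See \S\ref{sec:pf-cov}.\end{proof}

\subsection{Games with Unknown Features}

\begin{example}[Low-Rank MGs]\label{ex:lowrank}
Let $\PP_h(s'\mid s,a)=\phi_h(s,a)^\top\psi_h(s')$. The map $\phi_h$ is an unknown member of a finite class $\Phi$ of maps into $\RR^d$, and $\psi_h$ is arbitrary. Rewards lie in $[0,1/H]$ and have means linear in $\phi_h$. Let $\cF_h^{(i)}$ consist of the functions $\phi^\top\theta$, with $\phi\in\Phi$, whose values lie in $[0,(H-h+1)/H]$. All three assumptions hold with $D=O(d+\log|\Phi|)$, and every induced MDP has rank at most $d$. Hence a Markov $\eps$-NE can be learned from
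\[
\tO\big(\mathrm{poly}(n,H,d,A,\log|\Phi|)/\eps^2\big)
\]
episodes. Algorithm~\ref{alg:hedge} has regret $\tO\big(nH^{3/2}D^2\sqrt{dA(D+\log|\Ppur|)K}\big)$. Neither bound involves $A^n$ or a class for $\psi_h$, and the features need no factored structure.
\end{example}

\begin{example}[An Exponential Gap]\label{ex:gap}
In Example~\ref{ex:lowrank}, take $H=d=1$, two actions per agent and zero rewards. Let $\Phi$ contain the indicator of each joint action, and let $\Ppur=\cA$. Then $D=O(n)$ and $\dU\le2(1+\log K)$. For $K\le2^n$, choose distinct joint actions $\ups^k$ and let $f^k$ be the indicator of $\ups^k$. The left side of \eqref{eq:udc} equals $K$, and the double sum vanishes. Letting $\mu\to0$ gives $\dM\ge K/6$.
\end{example}

\section{Conclusion}
When a class of small covering dimension represents all Markov product policies, learning an NE is statistically no harder than learning best responses, up to polynomial factors. With completeness, a unilateral coefficient also suffices for $\sqrt K$ regret. For restricted policy classes, no such reduction holds in general.

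Three questions remain. Theorem~\ref{thm:linear} uses exact realizability and covering numbers at all scales, and we do not know how much misspecification the results tolerate. We also do not know whether $\log|\Ppur|$ can be removed from Theorem~\ref{thm:regret}. Finally, the powers of $D$ are unlikely to be optimal.

\newpage
\appendix
\centerline{\Large\textbf{Appendix}}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:pac}}\label{sec:pf-pac}

\paragraph{Parameters.}
Put $\alpha=\eps/(48H)$ and $p=D+1$. Let $U_0$ be the least positive integer with
\begin{equation}\label{eq:U0}
U_0/6>2+6p\log\big(1+4p^2U_0/\alpha^2\big).
\end{equation}
Set
\[
\kappa=\frac{\alpha}{2\sqrt{U_0}},\qquad U=\lceil8(\Gamma_\kappa+U_0)\rceil,\qquad R=nHU+1,\qquad\delta'=\frac{\delta}{3nHR}.
\]
Let $N$ be the least positive integer with $N\alpha^2\ge\iota(UN,\delta')$, where $\iota$ is defined in Lemma~\ref{lem:ls}. Then $U=\tO(D^2)$ and $N=\tO(DH^2/\eps^2)$. Each call to $\mathsf{BR}$ uses confidence parameter $\delta'$.

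For the analysis, abort the algorithm if a list becomes longer than $U$. It then runs for at most $R$ rounds. Each round makes $n$ calls to $\mathsf{BR}$ and draws at most $nH(U+1)N$ samples, which gives the stated number of episodes. It remains to show that, with probability $1-\delta$, the algorithm does not abort and its output is correct.

\paragraph{The good event.}
When samples are drawn for $(i,h)$, the policy after step $h$ has already been chosen. Their regression function is therefore $Q=Q_h^{(i),\pi}\in\cF_h^{(i)}$. Apply Lemma~\ref{lem:ls} to each of the at most $2nHR$ data sets. With probability at least $1-\delta$, all calls to $\mathsf{BR}$ succeed, and every data set satisfies
\begin{equation}\label{eq:good}
\tfrac12\sum_\nu\|f-Q\|_\nu^2-\alpha^2\ \le\ \frac{L(f)}N\ \le\ \tfrac32\sum_\nu\|f-Q\|_\nu^2+\alpha^2\qquad\text{for all }f\in\cF_h^{(i)}.
\end{equation}
Here $\nu$ ranges over the roll-ins used for that data set. We work on this event. For the test data, \eqref{eq:good} gives
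\begin{equation}\label{eq:test}
\|\hat f_g-Q\|_{\nu_{i,h}}>\alpha\ \text{ if $g$ is rejected},\qquad\|\hat f_g-Q\|_{\nu_{i,h}}\le3\alpha\ \text{ otherwise}.
\end{equation}
The true slice $\cF_{g^*}$ contains $Q$ in every round. On the training data we thus have $L(\hat f_{g^*})\le L(Q)\le N\alpha^2$, and hence
\begin{equation}\label{eq:train}
\sum_{\nu\in\cR_{i,h}}\|\hat f_{g^*}-Q\|_\nu^2\le4\alpha^2 .
\end{equation}

\paragraph{The number of updates.}
Fix $(i,h)$. We claim that the weight of $g^*$ is halved fewer than $U_0$ times. Otherwise, consider the first $U_0$ rounds in which it is halved. In the $k$-th such round, let $\nu_k$ be the appended roll-in and let $e_k=\hat f_{g^*}-Q$. Each $e_k$ is bounded by $1$ and lies within $2\kappa$ of $\mathrm{span}(g^*)$. By \eqref{eq:test} and \eqref{eq:train},
\[
\frac{\|e_k\|_{\nu_k}^2}{\alpha^2+\sum_{j\le k}\|e_k\|_{\nu_j}^2}\ \ge\ \frac{\|e_k\|_{\nu_k}^2}{5\alpha^2+\|e_k\|_{\nu_k}^2}\ \ge\ \frac16 .
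\]
Since $U_0(2\kappa)^2=\alpha^2$, Lemma~\ref{lem:pot} applies with $b=\alpha^2$. It contradicts \eqref{eq:U0}, which proves the claim.

Each update multiplies the total weight by at most $7/8$. After $u$ updates, we therefore have $2^{-U_0}\le(7/8)^ue^{\Gamma_\kappa}$. This gives $u\le U$, so the algorithm does not abort.

\paragraph{Correctness.}
Consider the last round and any $(i,h)$, and normalize the weights $w$ to sum to one. At each point $x$, at least half of the weight satisfies $|\hat f_g(x)-Q(x)|\ge|\hat Q_h^{(i)}(x)-Q(x)|$, by the definition of a median. At most a quarter of the weight is rejected. Thus
\[
|\hat Q_h^{(i)}(x)-Q(x)|\le4\sum_{g\text{ not rejected}}w(g)\,|\hat f_g(x)-Q(x)| .
\]
With \eqref{eq:test}, this yields $\EE_{\nu_{i,h}}|\hat Q_h^{(i)}-Q_h^{(i),\pi}|\le12\alpha$.

Telescoping along a trajectory of $(\xi_i,\pi_{-i})$ gives
\[
V_i(\xi_i,\pi_{-i})-V_i(\pi)=\sum_{h=1}^H\EE_{\xi_i,\pi_{-i}}\Big[Q_h^{(i),\pi}(s_h,a_h)-Q_h^{(i),\pi}(s_h,\pi)\Big].
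\]
Replacing $Q_h^{(i),\pi}$ by $\hat Q_h^{(i)}$ makes the $h$-th term nonpositive, because $\pi_h(\cdot\mid s)$ is an NE for the estimated payoffs. By the definition of $\nu_{i,h}$, the replacement changes that term by at most $2\EE_{\nu_{i,h}}|\hat Q_h^{(i)}-Q_h^{(i),\pi}|$. The sum is therefore at most $24H\alpha=\eps/2$. Since $\xi_i$ is an $\eps/2$-best response, $\pi$ is a Markov $\eps$-NE. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:pf-regret}

For a sufficiently large absolute constant $c_1$, set
\begin{gather*}
\kappa=\frac1{2\sqrt K},\qquad\beta=c_1\Big(D\log(2K)+\log\frac{2nH|\Ppur|}\delta\Big),\qquad p=(D+1)^2+D+2,\\
B=H(4\beta+2)\big(2+6p\log(1+4p^2K)\big),\qquad\Lambda=2H\Gamma_\kappa+1,\qquad\eta=\sqrt{\frac{\Lambda}{BdK}} .
\end{gather*}
Fix an agent $i$, and drop its index from $\cT$, $\cC$, $\cG$, $\overline V$, $\sigma$, $w$ and $z$. We will show that
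\begin{equation}\label{eq:goal}
\sum_{k=1}^K\Gap_i(\pi^k)\le3\sqrt{\Lambda BdK}+6dH .
\end{equation}
The left side is also at most $K$, and $\min\{K,6dH\}\le\sqrt{6dHK}$. Since $\Lambda=\tO(HD^2)$ and $B=\tO(HD^2(D+\log|\Ppur|))$, the theorem follows. If $\eta>1$, then $K<\Lambda$ and \eqref{eq:goal} is trivial. So assume $\eta\le1$.

\paragraph{Step 1: confidence sets.}
Let $\nu_h^k$ be the law of $(s_h,a_h)$ under $\pi^k$. For fixed $\ups$ and $f_{h+1}$, the data \eqref{eq:data} have regression function $\cT_h^\ups f_{h+1}\in\cF_h^{(i)}$. Apply Lemma~\ref{lem:ls} with a union bound over $i$, $h$, $\ups\in\Ppur$ and a $1/K$-net for $f_{h+1}$. Rounding $f_{h+1}$ to this net changes each sum in that lemma by $O(1)$. Hence, with probability at least $1-\delta$, for all $i,k,h,\ups$,
\begin{equation}\label{eq:conf}
Q^{(i),\ups}\in\cC^k(\ups),\qquad\text{and}\qquad\sum_{j<k}\|f_h-\cT_h^\ups f_{h+1}\|_{\nu_h^j}^2\le4\beta\quad\text{for all }f\in\cC^k(\ups).
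\end{equation}
We work on this event.

\paragraph{Step 2: every slice has small cumulative error.}
For $g\in\cG$, define
\[
E^k(g)=\sum_{h=1}^H\EE_{x\sim\nu_h^k}\Big[\max_{\ups\in\Ppur}\ \max_{f\in\cF_g\cap\cC^k(\ups)}\big(f_h-\cT_h^\ups f_{h+1}\big)(x)^2\Big].
\]
We claim that
\begin{equation}\label{eq:budget}
\sum_{k=1}^KE^k(g)\le B\qquad\text{for every }g\in\cG .
\end{equation}
Fix $h$, and let $\bar r_h$ be the mean reward function of agent $i$. If $f_{h+1}$ is within $\kappa$ of $\sum_l\theta_lg_{h+1,l}$, then $\cT_h^\ups f_{h+1}$ is within $\kappa$ of
\[
\bar r_h+\sum_l\theta_l\big(\cT_h^\ups g_{h+1,l}-\bar r_h\big),
\]
where the sums are empty if $h=H$. So for all $f\in\cF_g$ and all $\ups$, the residual $e=f_h-\cT_h^\ups f_{h+1}$ is within $2\kappa$ of the span of $g_h$, $\bar r_h$ and the $D+1$ sets $\{\cT_h^\pi g_{h+1,l}:\pi\in\PM\}$. By Theorem~\ref{thm:linear}(b), this span has dimension at most $p$.

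Completeness gives $|e|\le1$. If moreover $f\in\cC^k(\ups)$, then \eqref{eq:conf} gives $1+\sum_{j\le k}\|e\|_{\nu_h^j}^2\le4\beta+2$. Applying Lemma~\ref{lem:pot} with $b=1$ and summing over $h$ proves \eqref{eq:budget}.

\paragraph{Step 3: decoupling within one episode.}
Fix $\ups_{-i}$ and a finitely supported distribution of pairs $(f,\ups_i)$. Apply \eqref{eq:udc} to $K$ independent draws, take expectations and divide by $K$. With $\ups_i'$ an independent copy of $\ups_i$, this gives
\begin{equation}\label{eq:oneshot}
\EE\big[f_1(s_1,\ups)-V_i(\ups)\big]\le\frac K{2\mu}\,\EE\,\ell_i\big(f,\ups;(\ups_i',\ups_{-i})\big)+\frac{\mu d+6dH}K .
\end{equation}
We use the following distribution. Draw $g\sim w^k$ and $\ups_i\sim\sigma_g^k$, and let $f$ attain the maximum in \eqref{eq:vbar}. If the set there is empty, take $f=Q^{(i),\ups}$, whose residuals vanish. In both cases $f_1(s_1,\ups)\ge\overline V_g^k(\ups)$, and the squared residuals of $f$ are bounded pointwise by the maxima in $E^k(g)$.

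These maxima do not depend on $\ups$. Now average over $\ups_{-i}\sim\pi_{-i}^k$. The policy $(\ups_i',\ups_{-i})$ has law $\pi^k$ and is independent of $g$, so \eqref{eq:oneshot} yields
\begin{equation}\label{eq:decouple}
\langle w^k,z^k\rangle-V_i(\pi^k)\le\frac K{2\mu}\langle w^k,E^k\rangle+\frac{\mu d+6dH}K .
\end{equation}

\paragraph{Step 4: the weights.}
Let $M^k(g)=\max_{j\le k}w^j(g)$ and $M=\sum_gM^K(g)$. We claim that, for every $g$,
\begin{equation}\label{eq:hedge}
\sum_{k=1}^K\big(z^k(g)-\langle w^k,z^k\rangle\big)\le\frac{\Lambda-M}\eta+\eta K .
\end{equation}
The clipped weight $\tilde w^k=\min\{w^k,M^{k-1}\}$ satisfies, coordinatewise,
\[
w^k-\tilde w^k=M^k-M^{k-1},\qquad\tilde w^k/w^k=M^{k-1}/M^k .
\]
Let $Z_k=\sum_g\tilde w^k(g)e^{\eta z^k(g)}$. For $z\in[0,1]$ we have $e^{\eta z}\le1+\eta z+\eta^2$, so the first identity gives
\[
\log Z_k\le Z_k-1\le\eta\langle w^k,z^k\rangle+\eta^2-\sum_g\big(M^k(g)-M^{k-1}(g)\big).
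\]
The second identity gives
\[
1\ge w^{K+1}(g)=\frac1{|\cG|}\cdot\frac{M^0(g)}{M^K(g)}\cdot\frac{e^{\eta\sum_kz^k(g)}}{\prod_kZ_k}\ge\frac{e^{\eta\sum_kz^k(g)}}{|\cG|^2\prod_kZ_k}.
\]
Take logarithms, and use $\sum_gM^0(g)=1$ and $\log|\cG|\le H\Gamma_\kappa$. This proves \eqref{eq:hedge}.

\paragraph{Step 5: conclusion.}
Let $g^*\in\cG$ consist of the true slices. By Corollary~\ref{cor:slice} and \eqref{eq:conf}, $\overline V_{g^*}^k(\ups)\ge V_i(\ups)$ for all $\ups$. Since $\sigma_{g^*}^k$ is a maximizer, $\Gap_i(\pi^k)\le z^k(g^*)-V_i(\pi^k)$. Also, \eqref{eq:budget} implies $\sum_k\langle w^k,E^k\rangle\le BM$. Summing \eqref{eq:decouple} over $k$ and adding \eqref{eq:hedge}, we obtain
\[
\sum_{k=1}^K\Gap_i(\pi^k)\le\frac\Lambda\eta+\eta K+\mu d+6dH+M\Big(\frac{KB}{2\mu}-\frac1\eta\Big).
\]
The choice $\mu=\eta KB/2$ cancels the last term. Substituting the value of $\eta$ gives \eqref{eq:goal}. \qed

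\section{Proof of the Remaining Results}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{sec:pf-linear}

Covering a ball in a $p$-dimensional affine space at scale $\eps$ requires $\Omega(\eps^{-p})$ points as $\eps\to0$. By Assumption~\ref{as:dim}, $\cF_h^{(i)}$ can contain such a ball only if $p\le D$. It is therefore enough to show that each of the two sets contains a ball of its own affine hull.

(a) Drop the index $i$. The set $\PM$ is a product of simplices, and each $Q_t^\pi(s,a)$ is a polynomial in $\pi$. For $t>h$, call $(t,s)$ \emph{relevant} if $Q_t^\pi(s,\cdot)$ is nonconstant for some $\pi\in\PM$. In that case it takes different values at two joint actions that differ for only one agent $j$, who plays $b$ in one and $b'$ in the other. Define
\[
R_{t,s}(\pi)=\EE_{a_{-j}\sim\pi_{-j,t}(\cdot\mid s)}\big[Q_t^\pi(s,b,a_{-j})-Q_t^\pi(s,b',a_{-j})\big].
\]
The function $Q_t^\pi$ depends only on the policy after step $t$, so we are free to make $\pi_{-j,t}(\cdot\mid s)$ a point mass. Hence the polynomial $R_{t,s}$ is not identically zero on $\PM$. There are finitely many relevant pairs, so some $\pi^0$ in the relative interior of $\PM$ has $R_{t,s}(\pi^0)\ne0$ for all of them.

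Let $u_{t,s}(x)=\PP^{\pi^0}(s_t=s\mid(s_h,a_h)=x)$, and let $W$ be the span of $u_{t,s}$ over the relevant pairs. Unrolling the Bellman equations along $\pi^0$ gives, for every $\pi\in\PM$,
\begin{equation}\label{eq:pdl}
Q_h^\pi-Q_h^{\pi^0}=\sum_{t>h}\sum_{s\in\cS_t}\big(Q_t^\pi(s,\pi)-Q_t^\pi(s,\pi^0)\big)\,u_{t,s}.
\end{equation}
The coefficient vanishes unless $(t,s)$ is relevant. Thus $\pi\mapsto Q_h^\pi$ maps into $Q_h^{\pi^0}+W$.

Now perturb $\pi^0$ at one relevant pair $(t,s)$, by moving probability $\vartheta$ from $b'$ to $b$ for agent $j$. By \eqref{eq:pdl}, $Q_h$ changes by $\vartheta R_{t,s}(\pi^0)u_{t,s}$. The derivative of $\pi\mapsto Q_h^\pi$ at $\pi^0$ is therefore onto $W$. By the inverse function theorem, the image contains a ball of $Q_h^{\pi^0}+W$.

(b) As $\pi$ varies, $f(s',\pi)$ takes every value between $\min_af(s',a)$ and $\max_af(s',a)$, independently for each $s'$. So $\{\cT_h^{(i),\pi}f:\pi\in\PM\}$ is an affine image of a box. It is convex, and therefore contains a ball of its affine hull. \qed

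\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We reduce from the fixed-point problem of Lemma~\ref{lem:brouwer} in dimension $m=n/2$. As in \citet{babichenko}, one group of agents imitates another. The additional task is to keep all $Q$-functions in a small class while each episode reveals only a few values of the unknown map $\Psi$.

Put $u(x)=\Psi(x)-x$, which is $2\lambda$-Lipschitz. Set
\[
\theta=\frac{\eps_0}{20},\quad\omega=\frac\theta{4\lambda},\quad\rho=\frac\omega{5(m+1)},\quad\tau=\frac{\theta\rho}{7\sqrt m},\quad\gamma=\frac1{\lceil1/(\theta\tau)\rceil}=\Theta(m^{-3/2}).
\]

\paragraph{Cubes.}
For $t=0,\dots,m$, partition $\RR^m$ into half-open cubes of side $\omega$ with corners in $\omega\mathbb Z^m+\frac{t\omega}{m+1}\mathbf 1$. Each coordinate of a point $y$ is closer than $\omega/(2m+2)$ to the walls of at most one partition. Hence there is a partition $t(y)$ whose cube around $y$, denoted $B(y)$, contains every $x$ with $\|x-y\|_\infty\le2\rho$.

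For each cube $B$ that meets $[0,1]^m$, fix a point $c_B$ in the intersection. Let $u_B$ be $u(c_B)$, with each coordinate rounded toward zero to a multiple of $\theta$. For $y,z\in[0,1]^m$,
\begin{equation}\label{eq:local}
\|y-z\|_\infty\le\rho\quad\Longrightarrow\quad\|u_{B(y)}-u(z)\|_\infty\le2\lambda(\omega+\rho)+\theta\le2\theta .
\end{equation}

\paragraph{The game.}
Every agent has the actions $\{0,\gamma,\dots,1\}$, and its pure policies are the constant actions. There are $m$ leaders and $m$ followers. At step 1, only the leaders' actions $x$ matter, and there is no reward. The next state lists $x$ and the vectors $u_B$ of the $m+1$ cubes that contain $x$. At step 2, only the followers' actions $y$ matter. The rewards are
\[
1-\tfrac14(x_j-y_j-\tau Y_j)^2\ \text{ for leader }j,\qquad1-\tfrac14(y_j-x_j)^2\ \text{ for follower }j,
\]
where $Y=\mathbf 1\{x\in B(y)\}\,u_{B(y)}$. If $x\in B(y)$, then $u_{B(y)}$ is entry $t(y)$ of the list in the state. So the rewards are known functions of the state and action, on a finite state set that does not depend on $\Psi$.

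Let $\cF_2^{(i)}$ contain only the reward function of agent $i$. Let $\cF_1^{(i)}$ contain the functions of $x$ obtained from the formulas above by fixing $y$ and putting any vector of $(\theta\mathbb Z\cap[-1,1])^m$ in place of $u_{B(y)}$. These classes have size $\exp(O(m\log m))$ and satisfy realizability and completeness on $\Ppur$. This proves (a). Part (b) follows from Proposition~\ref{prop:cov}.

\paragraph{Equilibria give fixed points.}
Suppose a mixed product policy has $\max_i\Gap_i\le\gamma^2/4$. Let $x,y$ be its random actions and let $\bar x=\EE x$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. No deviation lowers an agent's mean squared error by more than $\gamma^2$, and so none lowers its root mean squared error by more than $\gamma$.

By independence, $\|y_j-x_j\|^2=\|y_j-\bar x_j\|^2+\mathrm{Var}(x_j)$. Follower $j$ can deviate to a grid point within $\gamma$ of $\bar x_j$. Hence $\|y_j-\bar x_j\|\le2\gamma$.

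Let $z_j=\bar x_j+\tau u_j(\bar x)$. This lies in $[0,1]$, since it is a convex combination of $\bar x_j$ and $\Psi_j(\bar x)$. By the triangle inequality,
\[
\Big|\,\|x_j-y_j-\tau Y_j\|-\|x_j-z_j\|\,\Big|\le2\gamma+\tau\|Y_j-u_j(\bar x)\| .
\]
The same holds after leader $j$ deviates to a grid point within $\gamma$ of $z_j$, with $Y$ replaced by the resulting vector $Y'$. Comparing the two errors gives
\begin{equation}\label{eq:leader}
\|x_j-z_j\|\le6\gamma+\tau\big(\|Y_j-u_j(\bar x)\|+\|Y'_j-u_j(\bar x)\|\big).
\end{equation}
Both norms on the right are at most $2$, so $\|x_j-\bar x_j\|\le6\gamma+5\tau\le6\tau$.

By Chebyshev's inequality, $x$ and $y$ are both within $\rho$ of $\bar x$ in every coordinate, except with probability at most $37m\tau^2/\rho^2\le\theta^2$. The deviating action is also within $\tau+\gamma\le\rho$ of $\bar x_j$. Outside the exceptional event we thus have $Y=Y'=u_{B(y)}$, and \eqref{eq:local} applies with $z=\bar x$. Both norms on the right of \eqref{eq:leader} are therefore at most $4\theta$. It follows that
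\[
\tau|u_j(\bar x)|=|\bar x_j-z_j|\le\|x_j-z_j\|\le6\gamma+8\theta\tau\le14\theta\tau .
\]
Hence $\|\Psi(\bar x)-\bar x\|_\infty\le\eps_0$.

An episode can be simulated with $m+1$ queries to $\Psi$. One more query tests the point $\bar x$ of a proposal. A learner that proposes a policy with $\max_i\Gap_i\le\gamma^2/4$ with probability at least $1/2$ in every game thus solves the fixed-point problem with $(m+2)K$ queries. Since $\gamma^2=\Theta(n^{-3})$, Lemma~\ref{lem:brouwer} gives (c) for a small enough $c$. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}\label{sec:pf-cov}

We follow the argument of \citet{xfbjk}. Take sequences as in Definition~\ref{def:udc}. By telescoping, the $k$-th term on the left of \eqref{eq:udc} is the sum over $h$ of the expected Bellman residuals of $f^k$ under $\ups^k$. Fix $h$. Let $e_k\le1$ be the residual and $\nu_k$ the law of $(s_h,a_h)$ under $\ups^k$. Put $\bar\nu=\max_k\nu_k$ and $S_k=\sum_{j\le k}\nu_j$, so that $\sum_x\bar\nu(x)\le C$.

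Fix $x$ with $\bar\nu(x)>0$, and omit it from the notation. The indices with $S_{k-1}<\bar\nu$ contribute at most $2\bar\nu$ to $\sum_k\nu_ke_k$. For the other indices, $S_k\le2S_{k-1}$, and so
\[
\nu_ke_k\le\frac{S_{k-1}e_k^2}\mu+\frac{\mu\nu_k^2}{4S_{k-1}}\le\frac{S_{k-1}e_k^2}\mu+\frac{\mu\bar\nu}2\log\frac{S_k}{S_{k-1}} .
\]
The logarithms sum to at most $\log K$. Summing over $k$, $x$ and $h$ gives \eqref{eq:udc} with $\frac\mu2HC\log K+2HC$ in place of its last two terms. This proves the first claim.

Bounding the maximum over $\ups_i$ by a sum gives $C\le\max_i|\Ppur_i|$. Under the rank condition, the laws of $s_h$ for fixed $\ups_{-i}$ span at most $d$ dimensions. By Lemma~\ref{lem:spanner}, they are all bounded by the sum $q$ of at most $d$ of them. Then $\PP^\ups(s_h=s,a_h=a)\le q(s)\,\ups_{-i,h}(a_{-i}\mid s)$, and the right side sums to at most $dA$. \qed

\section{Technical Tools}

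\begin{lemma}[Barycentric Spanners, \citealp{ak}]\label{lem:spanner}
A compact set that spans a $p$-dimensional space has $p$ members such that every member is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Choose $p$ members with the largest absolute determinant and apply Cramer's rule.
\end{proof}

\begin{lemma}[Least Squares]\label{lem:ls}
Let $\cF$ be a closed class of $[0,1]$-valued functions that satisfies Assumption~\ref{as:dim}, and let $q\in\cF$. Let $(x_j,y_j)_{j\le T}$ be an adapted sequence. Suppose that, given the past, $x_j$ has law $\nu_j$, and that, given also $x_j$, the label $y_j\in[0,2]$ has mean $q(x_j)$. Let $L_t$ be the excess loss \eqref{eq:excess} on the first $t$ pairs. With probability at least $1-\delta$, for all $t\le T$ and $f\in\cF$,
\[
\tfrac12\sum_{j\le t}\|f-q\|_{\nu_j}^2-\iota\ \le\ L_t(f)\ \le\ \tfrac32\sum_{j\le t}\|f-q\|_{\nu_j}^2+\iota .
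\]
Here $\iota=\iota(T,\delta)=c_0(D\log(2T)+\log(2/\delta))$ for an absolute constant $c_0$.
\end{lemma}
\begin{proof}
The variable $Z_j(f)=(f(x_j)-y_j)^2-(q(x_j)-y_j)^2$ is at most $4$ in absolute value. Its conditional mean is $\|f-q\|_{\nu_j}^2$, and its conditional second moment is at most $16$ times this mean. Freedman's maximal inequality \citep{freedman} and a union bound over a $1/T$-net give, for all $t$ and $f$,
\[
\Big|\sum_{j\le t}Z_j(f)-\sum_{j\le t}\|f-q\|_{\nu_j}^2\Big|\le\tfrac12\sum_{j\le t}\|f-q\|_{\nu_j}^2+\iota/2 .
\]
Here we used that rounding to the net changes each sum by $O(1)$. In particular, $\min_{f'}\sum_{j\le t}Z_j(f')$ lies in $[-\iota/2,0]$. Subtracting it from $\sum_{j\le t}Z_j(f)$ gives $L_t(f)$ and proves the claim.
\end{proof}

The next lemma is a form of the standard elliptical potential argument.

\begin{lemma}[Potential]\label{lem:pot}
Let $\mathcal E$ be a set of $[-1,1]$-valued functions on a finite set, each within $\zeta$ in $\|\cdot\|_\infty$ of a fixed linear space of dimension at most $p$. If $T\zeta^2\le b\le1$ and $b>0$, then for any distributions $\nu_1,\dots,\nu_T$,
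\[
\sum_{k=1}^T\EE_{x\sim\nu_k}\sup_{e\in\mathcal E}\frac{e(x)^2}{b+\sum_{j\le k}\|e\|_{\nu_j}^2}\le2+6p\log\big(1+4p^2T/b\big).
\]
\end{lemma}
\begin{proof}
We may take the dimension to be exactly $p$. Apply Lemma~\ref{lem:spanner} to the evaluation functionals on the space. It gives points $x_1,\dots,x_p$ and a map $\phi$ into $[-1,1]^p$ such that every $u$ in the space equals $\theta_u^\top\phi$, where $\theta_u=(u(x_l))_{l\le p}$. Put
\[
\Sigma_k=\frac b{4p}I+\sum_{j\le k}\EE_{\nu_j}\phi\phi^\top .
\]
Let $u$ approximate $e$ within $\zeta$. Then $\|\theta_u\|_2^2\le4p$, and so
\[
\theta_u^\top\Sigma_k\theta_u\le b+2T\zeta^2+2\sum_{j\le k}\|e\|_{\nu_j}^2\le3\Big(b+\sum_{j\le k}\|e\|_{\nu_j}^2\Big).
\]
By $e^2\le2u^2+2\zeta^2$ and the Cauchy--Schwarz inequality, the supremum at $x$ is at most $6\phi(x)^\top\Sigma_k^{-1}\phi(x)+2/T$. Finally,
\[
\EE_{\nu_k}\phi^\top\Sigma_k^{-1}\phi=\mathrm{tr}\big(I-\Sigma_k^{-1}\Sigma_{k-1}\big)\le\log\det\Sigma_k-\log\det\Sigma_{k-1}.
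\]
These terms telescope, and $\Sigma_T\preceq(1+4p^2T/b)\Sigma_0$.
\end{proof}

The last tool is the randomized version, due to \citet{babichenko}, of the lower bound of \citet{hpv}.

\begin{lemma}[Query Complexity of Fixed Points]\label{lem:brouwer}
There are constants $\lambda\ge1$ and $\eps_0\in(0,1)$ with the following property. Suppose a randomized algorithm queries values of a map $\Psi:[0,1]^m\to[0,1]^m$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. If, for every such map, it finds $x$ with $\|\Psi(x)-x\|_\infty\le\eps_0$ with probability at least $1/2$, then it makes $2^{\Omega(m)}$ queries in the worst case.
\end{lemma}

\end{document}
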